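# No Benevolence Without Saturation: a shallow ReLU gate steepens the interior $L^2$ slope only when the MLP slope is exactly 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth one-dimensional targets, a shallow ReLU MLP with $P$ parameters has error of order $P^{-2}$, and a ReLU-gated GLU has error of order $P^{-3}$. We determine how far this advantage extends, over all locally square-integrable targets in every dimension. Slopes here are exponents of best approximation with one hidden layer and unrestricted weights, measured in $L^2$ on compact subsets of a connected open domain. We prove that either the two slopes are equal or the MLP slope is exactly 2. More generally, each target has one exponent $\rho$, and networks with pieces of degree $k$ either attain $\rho$ or stop at exactly $k+1$. Examples realize every sequence of slopes that this rule and monotonicity in $k$ allow. The main step concerns slopes *above* $k+1$, where we also show that the targets are exactly the rapidly convergent sums of polynomials on wedges.

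## 1 Introduction

Gated linear units have displaced plain MLP blocks in many language models. Queiruga (2026) suggested a numerical explanation: the gate raises the degree of the polynomial pieces, and with it the order of convergence. That paper derives slopes 2 and 3 in one dimension and proposes a cubic unit, the GQU. It expects the GLU to keep its lead when higher dimension flattens both slopes. We ask which slopes can occur together on *any* target.

A network of degree $k$ with $n$ neurons is
$$g(x)=e_0+\sum_{i=1}^n e_i\,\mathrm{relu}(\ell_{i1}(x))\,\ell_{i2}(x)\cdots\ell_{ik}(x),$$
where the $\ell_{ij}$ are affine. Degrees $1,2,3$ give the MLP, GLU and GQU, and $P$ grows linearly in $n$. For a connected open set $\Omega\subset\mathbb R^d$ and $f\in L^2_{\rm loc}(\Omega)$, define the slope
$$s_k(f)=\sup\Big\{\alpha\ge0:\ \inf_g\|f-g\|_{L^2(K)}=O(n^{-\alpha})\text{ for every compact }K\subset\Omega\Big\}.$$

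**Theorem 1.** *For each such $f$ there is $\rho(f)\in[0,\infty]$ such that, for all $k\ge1$,*
$$s_k(f)\le\rho(f),\qquad\text{and}\qquad s_k(f)<\rho(f)\ \Longrightarrow\ s_k(f)=k+1 .$$
*The sequences of slopes that occur on $\Omega$ are exactly*
$$s_k=\min(k+1,\rho)\quad(k<q),\qquad s_k=\rho\quad(k\ge q),\tag{1}$$
*with $\rho\in[0,\infty]$ and $q\in\{1,2,\dots,\infty\}$.*

The possible (MLP, GLU) pairs are therefore the diagonal $(\alpha,\alpha)$ and the ray $(2,\alpha)$, $\alpha>2$. If the MLP slope is $1.9$, no gate of any degree improves it. The same holds if it is $2.1$.

The second case is our main contribution, and its proof also identifies the targets concerned. A *wedge* is a function $(1_H-1_{H'})\pi$, where $H,H'$ are half-spaces or empty and $\pi$ is a polynomial of degree at most $k$.

**Theorem 2.** *In the same setting, let $k+1\le\alpha<\infty$. Then $s_k(f)>\alpha$ if and only if there is $\alpha'>\alpha$ such that, on every compact $K\subset\Omega$, $f$ is a series of wedges whose $i$-th term has $L^2(K)$ norm $O(i^{-\alpha'-1/2})$.*

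## 2 Background

In one dimension these networks are free-knot splines. Petrushev (1988) characterized their rates by Besov spaces, and we claim no novelty in that case. In higher dimension, Siegel and Xu (2022) showed that ReLU$^k$ networks reach the saturation exponent $k+1$ on sufficiently smooth targets. Mao and Xu (2025) and Liu, Mao, Siegel and Xu (2026) prove saturation and inverse theorems on the sphere, with prescribed hidden weights.

Our exponent $\rho$ measures sparsity in the ridgelets of Candès (1999). Candès (2001) and Donoho (2001) showed that hyperplane singularities and ridge functions are sparse in ridgelets. The idea of bounding network rates by ridgelet sparsity is also due to Candès (2002), who, as we recall it, restricted the growth of the weights. Lemmas 2 and 3 follow that line, and we prove the versions we need in the appendix.

Ridgelet sparsity alone cannot decide what happens above saturation. Both $\mathrm{relu}(x_1)$ and $x_1^2$ have $\rho=\infty$, yet their MLP slopes are $\infty$ and $2$. We know of no earlier result for $d\ge2$ that excludes slopes strictly between $k+1$ and $\rho$.

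## 3 Theoretical Derivation of the Dichotomy

We assume $d\ge2$. A target on an interval has the same slopes as its extension to a strip, constant in the new variable, as one sees by restricting networks to a suitable line.

Constants $C,c>0$ may depend on $d$, $k$, exponents, and fixed sets and cutoffs, but never on a network. The exponent $A$ can be made arbitrarily large by increasing $C$. We always pair $\alpha$ with $\tau$ by $1/\tau=\alpha+1/2$. The norm $\|\ell\|$ of an affine function is the Euclidean norm of its coefficients.

**Equivalent architectures.** A *step network* is a polynomial plus $n$ terms $1_{\ell_i>0}\pi_i$, with all polynomials of degree at most $k$. It is a *power network* if the terms have the form $e_i(\ell_i)_+^k$.

Gated neurons include $\ell_+^k$ and are themselves step neurons. Conversely, for affine $\ell'$, the function $1_{\ell>0}(\ell')^k$ is an $L^2_{\rm loc}$ limit of $k$-th difference quotients of $(\ell+t\ell')_+^k/k!$ at $t=0$. The powers $(\ell')^k$ span the polynomials of degree at most $k$. So a step neuron is a limit of $C$ power neurons, and all three models have the same slopes. In particular, $s_k$ is nondecreasing in $k$.

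**Atoms.** We use two kinds of normalized wedges, called *atoms*. In both, $\ell$ and $\ell'$ have unit gradient.

- The first kind is $(1_{\ell>0}-1_{\ell'>0})\pi$, where for some $r>0$ we have $\|\ell-\ell'\|\le r$ and $|\pi(x)|\le r^{-1/2}(1+|x|+|\ell(x)|/r)^k$.
- The second kind is $1_{\ell>0}\pi$, where $|\pi(x)|\le(1+|x|)^k$.

An atom of the first kind is supported where $|\ell(x)|\le r(1+|x|)$. Hence
$$\|\text{atom}\|_{L^2(B(0,T))}\le CT^{k+d/2}\qquad(T\ge1).\tag{2}$$

**The exponent of a target.** Fix even real Schwartz functions $\kappa,\psi$ on $\mathbb R$ with the following transforms:

- $\hat\kappa\ge0$ equals 1 on $[-1,1]$ and is supported in $[-2,2]$;
- $\hat\psi$ equals 1 on $\{\frac12\le|\omega|\le2\}$ and is supported in $\{\frac14\le|\omega|\le4\}$.

For an axis $\nu$, write $x=(x_\nu,x')$. For $h=(v,b)\in\mathbb R^{d-1}\times\mathbb R$, put
$$\ell_h(x)=x_\nu+v\cdot x'-b,\qquad W_jF(h)=2^{j/2}\int F(x)\,\psi(2^j\ell_h(x))\,dx .$$
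Let $Q$ run over the dyadic cubes of side $2^{-j}$ in $[-2,2]^{d-1}\times\mathbb R$, for all levels $j\ge0$ and all axes. Define
$$c_Q(F)=\sup_{h\in Q}|W_jF(h)|,\qquad \|F\|_{[\alpha]}=\|F\|_2+\|(c_Q(F))_Q\|_{\ell^\tau},$$
$$\rho(f)=\sup\{\alpha\ge0:\ \|\chi f\|_{[\alpha]}<\infty\text{ for all }\chi\in C_c^\infty(\Omega)\}.$$
The appendix proves three supporting facts.

**Lemma 1.** *Fix a ball $B$. Every step network $g$ with $n$ neurons agrees on $B$ with a network $\tilde g$ that is a combination of at most $n+2$ atoms, with coefficients bounded by $Cn^{3k+4}\|g\|_{L^2(4B)}$. These atoms have $r,|\ell(0)|\le C$. The network $\tilde g$ differs from $g$ only in its polynomial part and by the deletion of some neurons whose hyperplanes miss $B$.*

**Lemma 2.** *Let $0<\alpha<s_k(f)$ and $\chi\in C_c^\infty(\Omega)$. Then $\|\chi f\|_{[\alpha]}<\infty$. There are also $\eta>0$ and power networks $g_m$ with $m=1,2,4,\dots$ neurons such that $\|\chi(f-g_m)\|_{[\alpha]}=O(m^{-\eta})$.*

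**Lemma 3.** *We have $s_k(f)\ge\min(\rho(f),k+1)$. If $f$ is smooth, then $s_k(f)\ge k+1$.*

**Directional filters.** Let $\beta\in C_c^\infty((-2,2)^{d-1})$, and let $\hat\gamma$ be smooth and supported in $\{\frac12\le|\omega|\le2\}$. For $p\in\mathbb Z$, let $N_p$ be the Schwartz kernel with Fourier transform $\beta(\xi'/\xi_\nu)\hat\gamma(2^{-p}\xi_\nu)$. Substituting $\xi'=\xi_\nu v$ gives
$$N_p(x)=2^{pd}\int\beta(v)\,\gamma^\flat(2^p(x_\nu+v\cdot x'))\,dv,\qquad \widehat{\gamma^\flat}(\omega)=\Big|\frac{\omega}{2\pi}\Big|^{d-1}\hat\gamma(\omega).\tag{3}$$
Since $\gamma^\flat=\gamma^\flat*\psi$,
$$N_p*F(x)=2^{pd}\int\beta(v)\,W_pF(h)\,2^{p/2}\gamma^\flat(2^p\ell_h(x))\,dh.\tag{4}$$
Split this integral into cubes. On a fixed ball $B$, the cube $Q$ with center $h_Q$ contributes at most
$$C\,2^{p/2}\,c_Q(F)\,\sup_Q|\beta|\;(1+2^p|\ell_{h_Q}(x)|)^{-A}.$$
Thus, for $p\ge0$ and $\tau\le1$,
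$$\int_B|N_p*F|^\tau\le C\,2^{p(\tau/2-1)}\sum_{Q\text{ of level }p}\Big(c_Q(F)\sup_Q|\beta|\Big)^\tau.\tag{5}$$

**Wedge construction.** The key estimate converts ridgelet sparsity into wedge sparsity above saturation. It requires the sum $f_1+f_2$ to be a network, but not the summands.

**Proposition 4.** *For every compact $K\subset\Omega$ there is $\chi\in C_c^\infty(\Omega)$, equal to 1 on $K$, with the following property. Let $\alpha_1\ge\alpha_2>k+1$ and $\varepsilon>0$. Suppose that $g=f_1+f_2$ is a power network with $m$ neurons and that $X_\mu=\|\chi f_\mu\|_{[\alpha_\mu]}$ is finite for $\mu=1,2$. Then $g=\Sigma_1+\Sigma_2$ on $K$, where $\Sigma_\mu$ is a series of atoms whose coefficients have $\ell^{\tau_\mu}$ norm at most $Cm^\varepsilon X_\mu$.*

The idea is that the derivatives of order $k+1$ of $g$ vanish almost everywhere. At a typical point, their low frequencies therefore equal minus their high frequencies. This remains true after reweighting neurons by direction, so fine-scale coefficients control coarse sums of weights.

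*Proof.* **Step 1: a patch of hyperplanes.** Enlarge $K$ so that it is connected and has interior. A neuron whose hyperplane misses $K$ is then a polynomial on $K$.

Given a hyperplane meeting $K$, center the coordinates at an intersection point. This does not affect (5), which holds on any fixed ball. Let $\nu$ index the largest component of the normal. Choose $B=B(0,2\delta)$ with $\overline{4B}\subset\Omega$. The associated *patch* consists of the hyperplanes $x_\nu+v\cdot x'=b$ with $|v|_\infty<3/2$ and $|b|<\delta/8$.

Finitely many patches cover the compact set of hyperplanes meeting $K$. Take a smooth partition of unity on that set, subordinate to the patches. Take $\chi=1$ on $K$ and on all the balls $4B$. Up to a polynomial, it suffices to decompose the network obtained by multiplying each neuron by one member $a$ of the partition.

Take $\tilde g$ from Lemma 1. It contains every neuron in the patch. By (2),
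$$\|\tilde g\|_{L^2(B(0,T))}+\|\chi g\|_2\le MT^{k+d/2}\quad(T\ge1),\qquad M=Cm^{3k+5}(X_1+X_2).\tag{6}$$

We will choose a line $x'=y$ with $|y|\le\delta/(16d)$. All constants are uniform in $y$. For the rest of this proof, parametrize hyperplanes by $h=(v,s)$, with
$$\ell_h(x)=x_\nu-s+v\cdot(x'-y),\qquad \sigma_h=(\ell_h)_+^k.$$
Then $a$ is supported where $|v|_\infty\le3/2$ and $|s|\le\delta/4$. Up to polynomials, the neurons of $\tilde g$ transverse to the line are $e_i\sigma_{h_i}$, with $h_i=(v_i,s_i)$. We must decompose $\sum_ie_ia(h_i)\sigma_{h_i}$.

**Step 2: moving neurons onto grids.** Fix $a_0\in C_c^\infty((-2,2)^{d-1})$ equal to 1 for $|v|_\infty\le3/2$. Let $\Lambda$ be a large constant, chosen in Step 3. For $z=(w,t)$ in the grid $Z_j=(\Lambda2^{-j}\mathbb Z)^{d-1}\times2^{-j}\mathbb Z$, put
$$\Pi_{j,w}(v)=\prod_{l=1}^{d-1}\kappa\big(2^j(v_l-w_l)/\Lambda\big),\qquad \phi_{j,z}(v,s)=\Pi_{j,w}(v)\,\kappa(2^j(s-t)).$$
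By Poisson summation, $\sum_{z\in Z_j}G(z)\phi_{j,z}=G$ whenever $G$ is a polynomial or one of the functions $\phi_{j-1,z'}$. Define
$$u_{j,z}=\sum_ie_i\,a_0(v_i)\,\phi_{j,z}(h_i),\qquad S_j=\sum_{z\in Z_j}u_{j,z}\,a(z)\,\sigma_z .$$
Then $S_j\to\sum_ie_ia(h_i)\sigma_{h_i}$ uniformly on $K$, and
$$S_j-S_{j-1}=\sum_{z\in Z_j}u_{j,z}Y_{j,z},\qquad Y_{j,z}=a(z)\sigma_z-\sum_{z'\in Z_{j-1}}\phi_{j-1,z'}(z)\,a(z')\,\sigma_{z'}.$$

Call $z$ *near* if $|w|_\infty\le2$ and $|t|\le\delta/3$, and *far* otherwise. For near $z$, write
$$Y_{j,z}=\sum_{z'}\phi_{j-1,z'}(z)a(z')(1_{\ell_z>0}-1_{\ell_{z'}>0})\ell_{z'}^k+1_{\ell_z>0}\Big[a(z)\ell_z^k-\sum_{z'}\phi_{j-1,z'}(z)a(z')\ell_{z'}^k\Big].$$
The bracket has coefficients $O(2^{-jA})$, by Taylor's theorem and polynomial reproduction. Each wedge in the first sum is $O(|z-z'|^{k+1/2})$ times an atom, and $\phi_{j-1,z'}(z)$ decays rapidly in $2^j|z-z'|$. This gives the first of two facts:

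- For near $z$, the function $2^{j(k+1/2)}Y_{j,z}$ is a combination of atoms with coefficients bounded in every $\ell^\tau$.
- For far $z$, the function $Y_{j,z}$ is a combination of $O(2^{jd})$ atoms with coefficients $O((2^j(1+|z|))^{-A})$.

The second holds because a far point is at distance at least $c(1+|z|)$ from the support of $a$.

**Step 3: two formulas for the grid weights.** Put $\beta_{j,w}=a_0\Pi_{j,w}$ and $\kappa_p(t)=2^p\kappa(2^pt)$. Then
$$u_{j,(w,t)}=2^{-j}U_{j,w}(t,y),\qquad U_{j,w}(x)=\sum_ie_i\,\beta_{j,w}(v_i)\,\kappa_j(\ell_{h_i}(x)).$$
The function $U_{j,w}$ does not depend on the choice of $y$.

Use the filters $N_p$ with $\beta=\beta_{j,w}$ and $\gamma=(\kappa_0-\kappa_{-1})^{(k+1)}/k!$. They annihilate polynomials and neurons parallel to the line. On a function of $\ell_{h_i}$, they act as $\beta(v_i)$ times one-dimensional convolution with $2^p\gamma(2^p\cdot)$. Since $(t_+^k)^{(k+1)}$ is $k!$ times the Dirac mass,
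$$2^{p(k+1)}N_p*\tilde g=\sum_ie_i\,\beta_{j,w}(v_i)\,(\kappa_p-\kappa_{p-1})(\ell_{h_i}).$$
Now $\kappa_p(t)\to0$ as $p\to-\infty$, and also as $p\to+\infty$ when $t\ne0$. Telescoping in each direction gives
$$U_{j,w}=\sum_{p\le j}2^{p(k+1)}N_p*\tilde g=-\sum_{p>j}2^{p(k+1)}N_p*\tilde g.\tag{7}$$
The first formula holds everywhere, and the second holds off the hyperplanes $h_i$.

The first formula yields a crude bound. Differentiating the Fourier multiplier shows that
$$|N_p(x)|\le C2^{Cj}2^{pd}(1+2^p|x|)^{-d-k-1}.$$
Summing over dyadic annuli and using (6), we get
$$|N_p*\tilde g(x)|\le CM2^{Cj}(1+|x|)^{k+d/2}\max(2^{-pk},2^{pd/2}).$$
Therefore, uniformly in $w$,
$$|U_{j,w}(x)|\le CM2^{Cj}(1+|x|)^{k+d/2}.\tag{8}$$

To use the second formula, we localize it. We claim that
$$|N_p(x)|\le C(2^p|x|)^{-A}\qquad(p>j,\ |x|\ge\delta).\tag{9}$$
If $|x'|\le c|x|$ with $c$ small, this follows from (3), because $|x_\nu+v\cdot x'|\ge|x|/2$. Otherwise write
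$$N_p(x)=\frac{2^{pd}}{2\pi}\int\widehat{\gamma^\flat}(\omega)\,e^{i2^p\omega x_\nu}\,\hat\beta_{j,w}(-2^p\omega x')\,d\omega .$$
The transform $\hat\Pi_{j,w}$ has bounded $L^1$ norm and is supported within radius $2\sqrt d\,2^j/\Lambda$. For large $\Lambda$, this radius is at most $|2^p\omega x'|/2$. The rapid decay of $\hat a_0$ then proves (9).

Since $\tilde g-\chi g$ vanishes on $B$, equations (6), (7) and (9) give
$$|U_{j,w}|\le G^1_{j,w}+G^2_{j,w}+CM2^{-jA},\qquad G^\mu_{j,w}=\sum_{p>j}2^{p(k+1)}|N_p*(\chi f_\mu)|,\tag{10}$$
on $B(0,\delta)$, off the hyperplanes $h_i$.

**Step 4: summing over scales.** Put $\theta_\mu=1-(k+\frac32)\tau_\mu$. This is positive precisely because $\alpha_\mu>k+1$. For a cube $Q$ of level $p>j$, we have $\sum_w\sup_Q|\beta_{j,w}|^{\tau_\mu}\le C$. So (5) gives
$$\sum_{j\ge0}\sum_w2^{j\theta_\mu}\int_B(G^\mu_{j,w})^{\tau_\mu}\le C\sum_{0\le j<p}2^{-(p-j)\theta_\mu}\sum_{Q\text{ of level }p}c_Q(\chi f_\mu)^{\tau_\mu}\le CX_\mu^{\tau_\mu}.$$
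By Fubini and Markov's inequality, we can choose $y$ so that, for both $\mu$ and with $I=[-\delta/2,\delta/2]$,
$$\sum_{j,w}2^{j\theta_\mu}\int_IG^\mu_{j,w}(t,y)^{\tau_\mu}\,dt\le CX_\mu^{\tau_\mu}.\tag{11}$$

Nikolskii's inequality states that $\|V\|_\infty\le C_\tau\|V\|_\tau$ for every $\tau>0$ and every Schwartz function $V$ with spectrum in a fixed interval (Triebel, 1983, §1.3.2). Apply it to $V(s)=U_{j,w}(t+2^{-j}s,y)\kappa(s)$. We obtain
$$|U_{j,w}(t,y)|^{\tau_1}\le C\int|U_{j,w}(s,y)|^{\tau_1}\,E_j(s-t)\,ds,\qquad E_j(s)=2^j(1+2^j|s|)^{-A}.$$
For near $z=(w,t)$, bound the integral outside $I$ by (8) and the integral over $I$ by (10). Since $\int E_j\le C$, Hölder's inequality raises $\tau_1$ to $\tau_2$ in the $G^2$ term. The result is
$$2^{-j(k+1/2)}|u_{j,z}|\le b^1_{j,z}+b^2_{j,z}+CM2^{-jA},\tag{12}$$
where
$$(b^\mu_{j,z})^{\tau_\mu}=C2^{-j(k+3/2)\tau_\mu}\int_IG^\mu_{j,w}(s,y)^{\tau_\mu}E_j(s-t)\,ds .$$
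Because $\sum_{t\in2^{-j}\mathbb Z}E_j(s-t)\le C2^j$, estimate (11) gives $\|b^\mu\|_{\ell^{\tau_\mu}}\le CX_\mu$.

**Step 5: collecting terms.** Choose $J\ge0$ with $2^J\asymp m^{\varepsilon/(k+1)}$. Expand $S_J+\sum_{j>J}(S_j-S_{j-1})$ in atoms, and split each near coefficient according to (12).

The parts bounded by $b^\mu$ have $\ell^{\tau_\mu}$ norm at most $C2^{J(k+1/2)}X_\mu\le Cm^\varepsilon X_\mu$. The error terms in (12), together with the far terms bounded by (8), have $\ell^{\tau_1}$ norm at most $CM2^{-JA}$. For large $A$, this is at most $C(X_1+X_2)$.

After summing over patches, the difference from $g$ on $K$ is a polynomial. By the triangle inequality its $L^2(K)$ norm is at most $Cm^\varepsilon(X_1+X_2)$, so it is a combination of two atoms with coefficients of that size. Divide this polynomial and the error terms between $\Sigma_1$ and $\Sigma_2$ in the ratio $X_1:X_2$. ∎

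**From wedges to slopes.** We use Maurey's sampling argument, as in DeVore and Temlyakov (1996). Suppose a series of wedges has term norms at most $Xi^{-\alpha-1/2}$, with $\alpha>1/2$. Keep the first $n$ terms. The remaining norms sum to at most $CXn^{1/2-\alpha}$.

Draw $n$ of the remaining terms independently, with probabilities proportional to their norms, and form the unbiased estimate of the tail. Its root mean square error is at most $CXn^{-\alpha}$. Hence some step network with $O(n)$ neurons has error at most $CXn^{-\alpha}$.

**Proof of the dichotomy in Theorem 1.** Lemmas 2 and 3 give $\min(\rho,k+1)\le s_k\le\rho$. It remains to exclude $k+1<s_k<\rho$.

In that case choose $k+1<\alpha_2<s_k<\alpha_1<\rho$. Given $K$, take $\chi$ from Proposition 4, and take $g_m$ and $\eta$ from Lemma 2 with exponent $\alpha_2$. Apply the proposition to $g_m=f+(g_m-f)$. On $K$, the target is within $O(m^{\varepsilon-\eta})$ of $\Sigma_1$, whose coefficients have $\ell^{\tau_1}$ norm $O(m^\varepsilon)$. So $O(n)$ neurons achieve error
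$$O\big(m^\varepsilon n^{-\alpha_1}+m^{\varepsilon-\eta}\big).$$
Take $m\asymp n^{\alpha_1/\eta}$. Since $\varepsilon$ and $K$ are arbitrary, $s_k\ge\alpha_1$, a contradiction.

Monotonicity in $k$ now gives (1), with $q$ the first degree that attains $\rho$, or $q=\infty$ if none does. ∎

**Proof of Theorem 2.** The sampling argument proves sufficiency. For necessity, choose $\alpha<\alpha'<s_k$. Given $K$, take $\chi$ from Proposition 4 and $g_m$ from Lemma 2 with exponent $\alpha'$.

Apply the proposition to $g_1$ and to each $g_{2m}-g_m$, with $f_2=0$ and $\varepsilon=\eta/2$. The coefficients have $\ell^{\tau'}$ norm $O(m^{-\eta/2})$. Summing over dyadic $m$ represents $f$ on $K$ by atoms with coefficients in $\ell^{\tau'}$. Arranging them in decreasing order gives the stated decay. ∎

## 4 Constructed and Measured Scaling Slopes

**Every allowed sequence occurs.** We now complete the proof of Theorem 1. Fix a closed axis-parallel cube in $\Omega$. Choose disjoint intervals $I_1,I_2,\dots$ in the left half of its projection on the first axis. Let $H_i$ be the $L^2$-normalized Haar function of $I_i$, and put
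$$f_\rho(x)=\sum_{i\ge1}b_iH_i(x_1),\qquad b_i=\frac{i^{-\rho-1/2}}{\log(i+1)},\qquad f_\infty=0 .$$
Truncation gives squared error $O(\sum_{i>n}b_i^2)$ with $3n$ step neurons.

Conversely, on a line parallel to the first axis, a network with $n$ neurons is a single polynomial on all but $n$ of the intervals. Each such interval costs squared error at least $cb_i^2$. Hence $s_k(f_\rho)=\rho$ for every $k$, and the dichotomy gives $\rho(f_\rho)=\rho$.

Now take $f=f_\rho+x_1^q$, or $f=f_\rho+e^{x_1}$ if $q=\infty$. Smooth functions have infinite $\rho$ by Lemmas 2 and 3, so $\rho(f)=\rho$. For $k\ge q$ the added polynomial is represented exactly, so $s_k(f)=\rho$.

For $k<q$, the derivative $\partial_1^{k+1}f$ is bounded away from zero on some box in the right half of the cube. Along a line in that box, a polynomial piece of length $L$ has squared error at least $cL^{2k+3}$. By convexity, $n+1$ pieces have total squared error at least $cn^{-2k-2}$. Thus $s_k(f)\le k+1$, and (1) follows. ∎

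**Comparison with measurements.** Queiruga (2026) reports these slope magnitudes in dimension two and above.

| Problem | MLP | GLU | Equal to $(s_1,s_2)$ for some target? |
|---|---|---|---|
| $\sin 4x\,\sin 4y$ | 0.91 | 1.55 | no |
| Friedman 1 | 0.55 | 1.00 | no |
| Friedman 2 | 0.75 | 1.12 | no |
| Friedman 3 | 0.31 | 0.56 | no |
| Airfoil | 0.25 | 0.39 | no |
| California housing | 0.09 | 0.09 | yes |

These are fits to trained networks of finite width, so they do not contradict Theorem 1. The theorem shows that the five gaps cannot be explained by asymptotic interior approximation rates, whatever the underlying target.

## 5 Conclusion

We classified the sequences of slopes that shallow ReLU-gated networks can have on a common target. A GLU improves on an MLP only from slope exactly 2, and a GQU improves on a GLU only from slope exactly 3. Once dimension or roughness has pushed the MLP slope below 2, gating recovers none of it. Once the MLP slope exceeds 2, it is already the best that any degree achieves.

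The results concern exponents of best approximation on compact subsets, and the constructions may use very large weights. They leave room for gains in constants, logarithmic factors, behavior at the boundary, and training. Deep networks and smooth gates such as SwiGLU are not covered.

## Appendix A: Conditioning of Step Networks (Lemma 1)

We use the Remez inequality of Brudnyi and Ganzburg (1973). For a polynomial $\pi$ of degree at most $k$, a ball $B\subset\mathbb R^D$ and a measurable $E\subset B$ of positive measure,
$$\sup_B|\pi|\le(4D|B|/|E|)^k\sup_E|\pi|.$$

**Clustering.** Rescale $B$ to the unit ball, which changes atoms only by bounded factors. Give each $\ell_i$ unit gradient and combine neurons with the same hyperplane. Define the distance between hyperplanes as $\min_\pm\|\ell_i\pm\ell_j\|$.

Start from singletons. Repeatedly merge the two clusters containing the closest pair of hyperplanes not yet joined, as long as that distance $\delta$ is below $1/(10n)$. At a merge, each of the two clusters is at distance at least $\delta$ from all hyperplanes outside it. Their union has diameter at most $r=n\delta$. The final clusters satisfy the same separation and diameter bounds with $\delta=1/(10n)$.

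A final cluster whose hyperplanes all miss $B$ is a polynomial on $B$. Replace it by that polynomial to obtain $\tilde g$. In each remaining cluster, orient the $\ell_i$ so that distances equal $\|\ell_i-\ell_j\|$. Reorienting a neuron changes the sign of $\pi_i$ and the polynomial part. These clusters have $|\ell_i(0)|\le2$.

Give each cluster $\mathcal C$ a representative $\ell_{\mathcal C}$, and put $\pi_{\mathcal C}=\sum_{i\in\mathcal C}\pi_i$. When $\mathcal C$ merges into $\mathcal C'$, keep the representative of $\mathcal C'$. Telescoping gives
$$\tilde g=\pi_0+\sum_{\text{final }\mathcal C}1_{\ell_{\mathcal C}>0}\,\pi_{\mathcal C}+\sum_{\text{merges}}(1_{\ell_{\mathcal C}>0}-1_{\ell_{\mathcal C'}>0})\,\pi_{\mathcal C}.\tag{13}$$

**Bounding one cluster.** Use the coordinates $s=\ell_{\mathcal C}(x)$ and $y$, the component of $x$ orthogonal to $\nabla\ell_{\mathcal C}$. The cylinder $|s|,|y|\le1$ lies in $4B$. For each $|y|\le1$, hyperplane $i\in\mathcal C$ crosses the corresponding segment at a point $x_i(y)$, with $|s_i(y)|\le5r$.

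Take any hyperplane $j\notin\mathcal C$ of $g$. Write $\ell_j=\lambda\ell_i+u\cdot x+b$ with $u\perp\nabla\ell_i$. Since $\lambda^2+|u|^2=1$, separation gives $|u|+|b|\ge c\delta$. The points $x_i(y)$ cover a unit ball of hyperplane $i$ centered in $4B$. So the affine function $y\mapsto\ell_j(x_i(y))$ has supremum norm at least $c\delta$.

Put $\eta=c'\delta/n^2$ with $c'$ small. Apply the Remez inequality in degree one to all pairs $(i,j)$, and apply Markov's inequality to the norms of $g$ on segments. For at least half of the $y$, both of the following hold:

- no hyperplane outside $\mathcal C$ crosses within $\eta$ of any $s_i(y)$;
- the $L^2$ norm of $g$ on the segment is at most $C\|g\|_{L^2(4B)}$.

For such $y$, each component of $\bigcup_{i\in\mathcal C}[s_i-\eta,s_i+\eta]$ begins and ends with an interval of length $\eta$ on which $g$ is a polynomial. On this line, $\pi_{\mathcal C}$ is the sum over components of the right polynomial minus the left one. Extrapolating these at most $2n$ polynomials gives, for $|s|\le r$,
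$$|\pi_{\mathcal C}(s,y)|\le Cn(r/\eta)^k\eta^{-1/2}\|g\|_{L^2(4B)}\le Cn^{3k+5/2}r^{-1/2}\|g\|_{L^2(4B)}.$$
The Remez inequality extends this bound to all $|y|\le1$. Polynomial extrapolation then gives the growth bound required of an atom. Finally, the triangle inequality on $B$ bounds $\pi_0$ in (13), and $\pi_0$ is a combination of two atoms. ∎

## Appendix B: The Inverse Estimate (Lemma 2)

**Square summability.** Let $F$ be supported in a fixed ball. Plancherel's theorem in $b$ and the substitution $\xi'=\xi_\nu v$ give
$$2^{jd}\int|W_jF|^2\,dh\le C\int_{2^{j-2}\le|\xi_\nu|\le2^{j+2}}|\hat F|^2 .$$
Applying $2^{-j}\partial_h$ to $W_jF$ replaces $\psi$ by $\pm\psi'$ and multiplies $F$ by at most one coordinate. Sobolev embedding on each cube therefore gives
$$\sum_Qc_Q(F)^2\le C\|F\|_2^2.\tag{14}$$
The same proof works with $\gamma^\flat$ in place of $\psi$.

**Sparsity of atoms.** Let $\ell$ have unit gradient and $|\ell(0)|\le C$. Let $y$ be the component of $x$ orthogonal to $\nabla\ell$. For $h$ with $|v|_\infty\le2$, write $\ell_h=\lambda\ell+u\cdot y+b'$, and put $D=2^j(|u|+|b'|)$.

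For $\Phi\in C_c^\infty$ and $0\le l\le k$, with $\ell_+^0=1_{\ell>0}$, integration by parts gives
$$T(t,\zeta):=\int\Phi\,\ell_+^l\,e^{i(t\ell+\zeta\cdot y)}dx=O\big((1+|t|)^{-l-1}(1+|\zeta|)^{-A}\big).$$
The operator $t\partial_t+\zeta\cdot\nabla_\zeta$ preserves integrals of this form. Also,
$$W_j(\Phi\ell_+^l)(h)=\frac{2^{j/2}}{2\pi}\int\hat\psi(\omega)\,e^{i2^j\omega b'}\,T(2^j\omega\lambda,2^j\omega u)\,d\omega .$$
Integrate by parts in $\omega$ and use $(1+2^j|\lambda|)(1+2^j|u|)\ge2^j$. We obtain
$$|W_j(\Phi\ell_+^l)(h)|\le C2^{-j(l+1/2)}(1+D)^{-A}.\tag{15}$$

For $R\ge1$, the set $\{D\le R\}$ has diameter at most $CR2^{-j}$. When $R2^{-j}$ is small, comparing coefficients of $x_\nu$ determines $\lambda$ to that accuracy. Otherwise the claim follows from the bounds on $v$ and $\ell(0)$. Hence this set meets at most $CR^d$ cubes of level $j$.

Now take an atom of the first kind from Lemma 1. Its polynomial is $\sum_l\ell^l\pi_l(y)$, where $\pi_l$ has coefficients $O(r^{-l-1/2})$. The same holds relative to $\ell'$. Let $D$ now denote the smaller of the two distances. By (15),
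$$|W_j(\chi\cdot\text{atom})|\le C\sum_{l\le k}(2^jr)^{-l-1/2}(1+D)^{-A}.$$
The $L^1$ norm also gives the bound $C(2^jr)^{1/2}$. For $2^jr<1$, take the geometric mean of the two bounds with weight $1/(4k+4)$ on the first. In all cases,
$$|W_j(\chi\cdot\text{atom})|\le C\min\big(2^jr,(2^jr)^{-1}\big)^{1/4}(1+D)^{-A}.$$
So the coefficients $c_Q(\chi\cdot\text{atom})$ are uniformly bounded in $\ell^{\tau_0}$ for each $\tau_0>0$. For atoms of the second kind this follows directly from (15).

**Interpolation.** Split $\chi$ into pieces supported in balls $B$ with $\overline{4B}\subset\Omega$, and let $K'$ be the union of the $\overline{4B}$. For $\tau_0\le1$, Lemma 1 gives
$$\|c(\chi g)\|_{\ell^{\tau_0}}\le Cn^{3k+4+1/\tau_0}\|g\|_{L^2(K')}.$$
Interpolate with (14) by Hölder's inequality, with weight $\alpha/\alpha_0$ on this bound, and take $\alpha_0$ large. For every $\varepsilon>0$,
$$\|\chi g\|_{[\alpha]}\le Cn^{\alpha+\varepsilon}\|g\|_{L^2(K')}.$$
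Choose $\eta>0$ with $\alpha+2\eta<s_k(f)$, and choose power networks with $\|f-g_m\|_{L^2(K')}=O(m^{-\alpha-2\eta})$. Then $\|\chi(g_{2m}-g_m)\|_{[\alpha]}=O(m^{-\eta})$. Each $c_Q$ is subadditive and continuous in $L^2$, so summing over dyadic $m$ proves the lemma. ∎

## Appendix C: The Direct Estimate (Lemma 3)

**Smooth targets.** On a compact set, a smooth function agrees with a smooth periodic function. Truncating its Fourier series at frequency $n^\varepsilon$ costs $O(n^{-A})$. A remaining wave of frequency $\xi$ is approximated by a spline with $n$ knots, in its own direction, with error $O((1+|\xi|)^{k+1}n^{-k-1})$. The Fourier coefficients decay rapidly, so $O(n^{1+d\varepsilon})$ neurons give error $O(n^{-k-1})$.

**Ridgelet expansion.** Let $0<\alpha<\min(\rho(f),k+1)$, and let $F=\chi f$ with $\chi=1$ near $K$. Choose $\gamma=\kappa_0-\kappa_{-1}$, and choose $\beta_\nu$ with $\sum_\nu\beta_\nu(\xi'/\xi_\nu)=1$ for $\xi\ne0$. Then $F$ differs from $\sum_\nu\sum_{j\ge0}N_j*F$ by a band-limited function.

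In (3), replace the integral by a Riemann sum of spacing $c2^{-j}$, with $c$ small. By Poisson summation and the decay of $\hat\beta_\nu$, the error and each of its derivatives are $O(2^{-jA})$ on a fixed bounded set. In (4), the integral in $b$ equals its Riemann sum of spacing $2^{-j}$, because the integrand has spectrum in $2^j[-6,6]$ and $6<2\pi$. Hence, near $K$,
$$f=\text{smooth}+\sum_ie_i\,2^{j_i/2}\gamma^\flat(2^{j_i}\ell_{h_i}),\qquad(e_i)\in\ell^\tau.$$
Order the terms by decreasing $|e_i|$. By the dual form of (14), discarding those with $i>n$ costs $O(n^{-\alpha})$.

**Random splines.** Let $B_\eta$ be the centered B-spline of degree $k$, with integral 1 and knot spacing $\eta\le1$. Its transform is
$$\hat B_\eta(\omega)=\Big(\frac{\sin(\eta\omega/2)}{\eta\omega/2}\Big)^{k+1}.$$
Write $\gamma^\flat=G_\eta*B_\eta$, where the $G_\eta$ are uniformly Schwartz. For $U$ uniform on $[0,1]$, the spline
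$$\eta\sum_{t'\in\eta(\mathbb Z+U)}G_\eta(t')\,B_\eta(t-t')$$
has mean $\gamma^\flat(t)$. The transform of its error consists of copies of $\hat G_\eta$ shifted by $2\pi l/\eta$, $l\ne0$, and multiplied by a phase and by $\hat B_\eta=O((\eta/|l|)^{k+1})$. The error therefore has $L^2$ norm $O(\eta^{k+1})$.

Use independent splines with $\eta=i/n$ for the terms $i\le n$. The errors have mean zero, so the expected squared error on $K$ is at most
$$C\sum_{i\le n}i^{-2\alpha-1}(i/n)^{2k+2}\le Cn^{-2\alpha}.$$
Restricting each spline to $|t'|\le n^\varepsilon$ adds error $O(n^{-A})$ and leaves $O(n^{1+\varepsilon}\log n)$ neurons. Since $\varepsilon$ is arbitrary, $s_k(f)\ge\alpha$. ∎
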